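# THE LIMITS OF DISCREPANCY PRINCIPLES FOR ILL-POSED MONOTONE PROBLEMS AND THE CRITICAL ANGLE π/3 FOR NORMAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all rules that choose the parameter of Browder–Tikhonov regularization from the error levels and the discrepancy function alone. For equations in Hilbert space with a bounded linear operator whose numerical range lies in a sector $|\arg\lambda|\le\omega$, $0<\omega\le\pi/2$, we determine the Hölder rates that one such rule can attain simultaneously under source conditions of orders $\nu\in(0,1]$. On the normal operators, a rule that is order optimal for all $\nu\le\nu_1$, where $\nu_1\le1$, exists if and only if $(1+2\nu_1)\omega\le\pi$. Without normality it exists if and only if $\nu_1\le1/2$, however small the angle is. Above these thresholds no rule gives better exponents than a suitably tuned generalized discrepancy principle. For mixed variational inequalities in Hilbert space under the hypotheses of Buong and Thuy, the best exponent of such rules is $1/4$, in place of their $1/6$.

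## 1. INTRODUCTION

Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Suppose that the duality mapping $U^s$, $s\ge2$, defined by $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$, satisfies $\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s$ with $m_s>0$. A monotone hemicontinuous operator $A:X\to X^*$, a convex Lipschitz functional $\varphi$ and an element $f\in X^*$ define the mixed variational inequality

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1.1}$$

We suppose that it is solvable, and $x_0$ always denotes the solution nearest to a given element $x_*$.

The available data are a monotone hemicontinuous $A_h$, an element $f_\delta$ and a convex $\varphi_\varepsilon$, Lipschitz uniformly in $\varepsilon$, such that

$$\|A_h(x)-A(x)\|\le hg(\|x\|),\quad\|f_\delta-f\|\le\delta,\quad|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon d(\|x\|).\tag{1.2}$$

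The functions $g,d$ are known and bounded on bounded sets. Enlarging them, we take them nondecreasing and not less than $1$. Put $\tau=(h,\delta,\varepsilon)$ and $\eta=h+\delta+\varepsilon>0$. For $\alpha>0$ the inequality

$$\langle A_h(x_\alpha^\tau)+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,x-x_\alpha^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha^\tau)\ge0,\quad\forall x\in X,\tag{1.3}$$

has a unique solution, and $x_\alpha^\tau\to x_0$ as $\alpha,\eta/\alpha\to0$ (see [2,10]). For exact data we write $x_\alpha$.

The function $\rho(\alpha)=\alpha\|x_\alpha^\tau-x_*\|^{s-1}$ is called the discrepancy. For an equation it is the norm of the residual. Following Engl [3], Buong and Thuy [2] choose $\alpha$ by the generalized discrepancy principle

$$\rho(\alpha)=\eta^p\alpha^{-q},\quad0<p<q.\tag{1.4}$$

If $x_0\ne x_*$, this gives $\alpha\sim\eta^\theta$ with $\theta=p/(1+q)$ (see [2, Lemma 4]), and every $\theta\in(0,1)$ can occur. Their convergence rate requires two conditions:

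(i) $A$ is inverse-strongly monotone, that is,
$$\langle A(x)-A(y),x-y\rangle\ge m_A\|A(x)-A(y)\|^2,\quad m_A>0,\tag{1.5}$$
and $\|A(x)-A(x_0)-A'(x_0)(x-x_0)\|\le\tilde\tau\|A(x)-A(x_0)\|$ for all $x$ and some $\tilde\tau>0$;

(ii) $U^s(x_0-x_*)=A'(x_0)^*z$ for some $z\in X$.

The exponent of $\eta$ obtained in [2] is $\min\{\theta/(2s),(1-\theta)/s\}$, which is at most $1/(3s)$.

The number $\theta$ in (1.4) is fixed beforehand, so this principle does not adapt to the smoothness of $x_0$. The purpose of this paper is to find out how much a better use of $\rho$ can gain. By a *discrepancy rule* we mean an arbitrary mapping that assigns a number $\alpha>0$ to $\tau$ and the whole function $\rho(\cdot)$, with $g$, $d$ and $x_*$ regarded as known. Examples are (1.4), the discrepancy principles of [6,7], and all a priori choices.

Adaptive rules that use more information are known. The modified discrepancy principle, which applies a resolvent to the residual vector, is order optimal for linear monotone equations (see [11,12]). The balancing principle compares the vectors $x_\alpha^\tau$ themselves (see [7,9]). On the negative side, the classical saturation theorem for Morozov's principle [5] concerns one particular rule, and Bakushinskii's veto [1] concerns rules that ignore the error level. Hofmann, Kaltenbacher and Resmerita [7, Remark 7] suggest that discrepancy principles may have an intrinsic deficit for monotone equations. We know of no earlier determination of this deficit for linear monotone equations.

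In Section 2 we determine it for linear equations in Hilbert space with $x_0-x_*\in\mathcal R(A^\nu)$, $0<\nu\le1$, where $\mathcal R$ denotes the range. For $0<\omega\le\pi/2$, let $\mathcal S_\omega$ be the class of bounded operators with numerical range in $\Sigma_\omega=\{|\arg\lambda|\le\omega\}\cup\{0\}$, and let $\mathcal N_\omega$ consist of its normal members. Put

$$\nu_*=\min\Big\{1,\frac{\pi-\omega}{2\omega}\Big\}\ \text{ for }\mathcal N_\omega,\qquad\nu_*=\frac12\ \text{ for }\mathcal S_\omega.\tag{1.6}$$

We construct one discrepancy rule with the optimal order $\eta^{\nu/(1+\nu)}$ for all $\nu\le\nu_*$. We also prove that on $[\nu_*,1]$ the exponents of any discrepancy rule are already attained by (1.4) with one pair $p,q$. Full adaptation on $\mathcal N_\omega$ is therefore possible exactly when $\omega\le\pi/3$. The obstruction is that an ill-posed linear equation can have the same discrepancy function as the scalar equation $x=1$.

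In Section 3 we give an example of this kind under (i) and (ii). It shows that in Hilbert space the exponent $1/6$ of [2] can be raised to $1/4$, or to $1/3$ if $\varepsilon=0$, and that no discrepancy rule raises it further.

Below, $C$ and $c$ are positive constants that may depend on the exact problem, but not on $\alpha$, $\beta$, $\tau$ or the perturbed data. The notation $a\sim b$ means $cb\le a\le Cb$. The level $\eta$ is always sufficiently small.

## 2. MAIN RESULT

In this section $X$ is a separable infinite-dimensional complex Hilbert space, regarded as a real space with $\langle x,y\rangle=\operatorname{Re}(x,y)$. We take $s=2$, $\varphi=0$ and $A\in\mathcal S_\omega$. The perturbations are as general as in (1.2), so $A_h$ need not be normal or even linear. Put

$$u=x_0-x_*,\qquad P_\alpha=\alpha(A+\alpha I)^{-1},\qquad Q(\alpha)=\rho(\alpha)^2/\alpha^2=\|x_\alpha^\tau-x_*\|^2.$$

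Then $x_0-x_\alpha=P_\alpha u$. Monotonicity and the moment inequality give the standard bounds

$$\|P_\alpha\|\le1,\quad\|I-P_\alpha\|\le1,\quad\|P_\alpha A^\nu\|\le2\alpha^\nu,\quad\|A^\nu\|\le2\|A\|^\nu,\quad0\le\nu\le1.\tag{2.1}$$

We also use Kato's inequality [8]:

$$\|(A^*)^\kappa y\|\le\tan\frac{\pi(1+2\kappa)}4\,\|A^\kappa y\|,\quad y\in X,\quad0\le\kappa<1/2.\tag{2.2}$$

A discrepancy rule can compute the number

$$\sigma=\delta+hg(R)+2\varepsilon d(R+1),\qquad\text{where } R=\|x_*\|+Q(\eta)^{1/2}.$$

The proof of the main theorem rests on four lemmas.

**Lemma 1.** *We have $\eta\le\sigma\le C\eta$ and*

$$\|x_\alpha^\tau-x_\beta^\tau\|^2\le Q(\beta)-Q(\alpha),\quad0<\beta<\alpha.\tag{2.3}$$

*For every $\alpha\ge\eta$ there is $\xi_\alpha$ with $\|\xi_\alpha\|\le\sigma$ such that*

$$x_\alpha^\tau-x_*=u-P_\alpha u+\alpha^{-1}P_\alpha\xi_\alpha.\tag{2.4}$$

*In particular, if $u\in\mathcal R(A^\nu)$, $0<\nu\le1$, then*

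$$\|x_\alpha^\tau-x_0\|\le\|P_\alpha u\|+\sigma/\alpha\le C\alpha^\nu+\sigma/\alpha,\quad\alpha\ge\eta.\tag{2.5}$$

*Proof.* Write $y_\alpha=x_\alpha^\tau-x_*$. Inequality (1.3) says that

$$A_h(x_\alpha^\tau)+\zeta_\alpha+\alpha y_\alpha=f_\delta,\qquad\zeta_\alpha\in\partial\varphi_\varepsilon(x_\alpha^\tau).$$

Since $A_h+\partial\varphi_\varepsilon$ is monotone, $\langle\alpha y_\alpha-\beta y_\beta,y_\alpha-y_\beta\rangle\le0$. This is the same as

$$(\alpha+\beta)\|y_\alpha-y_\beta\|^2\le(\alpha-\beta)(Q(\beta)-Q(\alpha)),$$

and (2.3) follows. Hence $\|x_\alpha^\tau\|\le R$ for $\alpha\ge\eta$.

If $\zeta\in\partial\varphi_\varepsilon(x)$ and $\|y\|=1$, then $\langle\zeta,y\rangle\le\varphi_\varepsilon(x+y)-\varphi_\varepsilon(x)$. As $\varphi=0$, we get $\|\zeta\|\le2\varepsilon d(\|x\|+1)$. Thus

$$\xi_\alpha=f_\delta-f+Ax_\alpha^\tau-A_h(x_\alpha^\tau)-\zeta_\alpha$$

has norm at most $\sigma$. Moreover $(A+\alpha I)y_\alpha=Au+\xi_\alpha$, which is (2.4).

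Finally, take $\zeta_0\in\partial\varphi_\varepsilon(x_0)$. Then $\|A_h(x_0)+\zeta_0-f_\delta\|\le C\eta$, and monotonicity at the points $x_\alpha^\tau$, $x_0$ gives $\alpha\|x_\alpha^\tau-x_0\|\le\alpha\|u\|+C\eta$. Taking $\alpha=\eta$, we see that $R$ is bounded, so $\eta\le\sigma\le C\eta$. ■

We next extract an error indicator $V$ from $Q$. For the class $\mathcal N_\omega$, put $\gamma=1+2\nu_*=\min\{3,\pi/\omega\}$ and

$$V(\beta)=\int_1^\infty K(t)Q(\beta t)\,dt,\qquad K(t)=\frac{\sin\big(2\gamma\arccos t^{-1/2}\big)}{\pi t^\gamma}.\tag{2.6}$$

**Lemma 2.** *Let $A\in\mathcal N_\omega$ and $u\in\mathcal R(A^\nu)$, $0<\nu\le\nu_*$. Let $M=(E(\cdot)u,u)$, where $E$ is the spectral measure of $A$. Then, for $\beta\ge\eta$, the function (2.6) satisfies*

$$V(\beta)\le4\sigma^2\beta^{-2}+C\beta^{2\nu},\tag{2.7}$$

$$M\{\beta/2<|\lambda|\le\beta\}\le C\big(\max\{V(\beta),0\}+\sigma\beta^{\nu-1}+\sigma^2\beta^{-2}\big).\tag{2.8}$$

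*Proof.* The function $F(\lambda)=(1+\sqrt{1+\lambda})^{-2\gamma}$ is holomorphic and bounded off the cut $(-\infty,-1]$, and it is $O(|\lambda|^{-\gamma})$ at infinity. Its boundary values are

$$F(-t\pm i0)=t^{-\gamma}\exp\big(\mp2i\gamma\arccos t^{-1/2}\big).$$

Cauchy's formula therefore gives $F(\lambda)=\int_1^\infty K(t)(\lambda+t)^{-1}dt$. Write $w=1+\sqrt{1+\lambda}=|w|e^{i\vartheta}$, so that $\operatorname{Im}\lambda=2|w|\sin\vartheta\,\operatorname{Re}\sqrt{1+\lambda}$. Taking imaginary parts, we obtain

$$H(\lambda):=\int_1^\infty\frac{K(t)\,dt}{|\lambda+t|^2}=-\frac{\operatorname{Im}F(\lambda)}{\operatorname{Im}\lambda}=\frac{\sin2\gamma\vartheta}{\sin\vartheta}\cdot\frac1{2|w|^{2\gamma+1}\operatorname{Re}\sqrt{1+\lambda}}.$$

For real $\lambda\ge0$ the last expression remains valid by continuity, with the quotient of sines equal to $2\gamma$.

On $\Sigma_\omega$ we have $|\vartheta|<\omega/2$, and so $|2\gamma\vartheta|<\gamma\omega\le\pi$. This is the only place where the relation between $\nu_*$ and $\omega$ is used. Also $|w|\ge\operatorname{Re}\sqrt{1+\lambda}\ge c(1+|\lambda|)^{1/2}$. Consequently

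$$0<H(\lambda)\le C(1+|\lambda|)^{-2-2\nu_*},\quad\lambda\in\Sigma_\omega.\tag{2.9}$$

Let $Q_0$ and $V_0$ be the functions $Q$ and $V$ for exact data. Since $Q_0(\alpha)=\int|\lambda|^2|\lambda+\alpha|^{-2}dM$, Fubini's theorem gives

$$V_0(\beta)=\int_{\Sigma_\omega}|\lambda/\beta|^2H(\lambda/\beta)\,dM(\lambda).$$

By (2.9) the integrand is nonnegative and at most $C|\lambda/\beta|^{-2\nu}$. As $H$ is continuous, the integrand is at least $c$ when $1/2\le|\lambda/\beta|\le1$. Since $\int|\lambda|^{-2\nu}dM<\infty$, we get

$$c\,M\{\beta/2<|\lambda|\le\beta\}\le V_0(\beta)\le C\beta^{2\nu}.\tag{2.10}$$

By normality, $\|P_\alpha^*(I-P_\alpha)u\|=\|P_\alpha(I-P_\alpha)u\|\le C\alpha^\nu$. Squaring (2.4), we find

$$|Q(\alpha)-Q_0(\alpha)|\le C\sigma\alpha^{\nu-1}+\sigma^2\alpha^{-2},\quad\alpha\ge\eta.$$

The right side is nonincreasing in $\alpha$, and $\int_1^\infty|K|\,dt\le1$ because $\gamma\ge2$. Hence

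$$|V(\beta)-V_0(\beta)|\le C\sigma\beta^{\nu-1}+\sigma^2\beta^{-2}.$$

With (2.10) this proves (2.8). Applying Young's inequality to $\sigma\beta^{\nu-1}=(\sigma/\beta)\beta^\nu$ gives (2.7). ■

For the class $\mathcal S_\omega$ we use instead

$$V(\beta)=Q(\beta)-Q(2\beta).\tag{2.11}$$

The use of (2.2) in the next proof follows [14].

**Lemma 3.** *Let $A\in\mathcal S_\omega$ and $u\in\mathcal R(A^\nu)$, $0<\nu\le1$, $\nu\ne1/2$. Then the function (2.11) satisfies*

$$V(\beta)\le4\sigma^2\beta^{-2}+C\beta^{\min\{2\nu,1\}},\quad\beta\ge\eta.$$

*For $\nu=1/2$ the same holds with $C\ln(1/\eta)$ in place of $C$.*

*Proof.* Put $G(\alpha)=\langle P_\alpha u,u\rangle$. From $u=P_\alpha u+\alpha^{-1}AP_\alpha u$ we get $\|P_\alpha u\|^2\le G(\alpha)$. In the same way $\|P_\alpha^*u\|^2\le G(\alpha)$. By (2.4),

$$Q(\alpha)-\|u\|^2=-2G(\alpha)+2\alpha^{-1}\langle P_\alpha^*u,\xi_\alpha\rangle+\|P_\alpha u-\alpha^{-1}P_\alpha\xi_\alpha\|^2.$$

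Hence $|Q(\alpha)-\|u\|^2|\le5G(\alpha)+3\sigma^2\alpha^{-2}$ for $\alpha\ge\eta$, and

$$V(\beta)\le4\sigma^2\beta^{-2}+5G(\beta)+5G(2\beta).$$

Let $u=A^\nu z$, $0\le\kappa\le\min\{\nu,1-\nu\}$ and $\kappa<1/2$. By (2.1) and (2.2),

$$G(\alpha)=\langle(A^*)^\kappa P_\alpha A^\nu z,A^{\nu-\kappa}z\rangle\le\frac{C\alpha^{\nu+\kappa}}{1-2\kappa},$$

with $C$ independent of $\kappa$. For $\nu\ne1/2$ take $\kappa=\min\{\nu,1-\nu\}$. For $\nu=1/2$ take $\kappa=1/2-1/\ln(1/\eta)$, and note that $\alpha^{\nu+\kappa}\le e\alpha$ when $\alpha\ge\eta$. ■

The last lemma provides ill-posed equations whose discrepancy is that of the scalar equation $x=1$.

**Lemma 4.** *Let $\mathcal A$ be $\mathcal N_\omega$ or $\mathcal S_\omega$, and let $\nu_*<\mu<1$. There are a separable Hilbert space $Y$, an operator $B$ of the class $\mathcal A$ on $Y$, and an element $y$ belonging to $\mathcal R(B^\nu)$ for all $0<\nu<\mu$, such that for all $\alpha>0$*

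$$\|(B+\alpha I)^{-1}By\|=\frac1{1+\alpha},\qquad\|(B+\alpha I)^{-1}By-y\|\ge c\min\{1,\alpha\}^\mu.\tag{2.12}$$

*For $\mathcal A=\mathcal S_\omega$ the operator $B$ can be taken compact.*

*Proof. The class $\mathcal N_\omega$.* The construction is a balayage, in the sense of classical potential theory, of a unit mass at $\lambda=1$ onto a curve through the origin. Put $b=2/(1+2\mu)$, so that $b\pi/2<\omega$. Let $B$ be the multiplication in $Y=L_2(0,\pi)$ by

$$\psi(t)=(1-e^{it})^b=(2\sin(t/2))^b\,e^{-ib(\pi-t)/2}.$$

Then $B\in\mathcal N_\omega$ and $\operatorname{Im}\psi<0$. Define

$$v(t)=\Big(-\frac2{\pi b}\operatorname{Im}\psi(t)\,\sin t\Big)^{1/2},\qquad y=v/\psi.$$

The function $\Phi(\zeta)=((1-\zeta)^b+\alpha)^{-1}$ is holomorphic in the unit disc, continuous on its closure, and has real Taylor coefficients. Therefore

$$\frac b{(1+\alpha)^2}=\Phi'(0)=\frac2\pi\int_0^\pi\operatorname{Im}\Phi(e^{it})\sin t\,dt=b\int_0^\pi\frac{v(t)^2\,dt}{|\psi(t)+\alpha|^2}.$$

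This is the equality in (2.12).

The function $y$ is bounded, and near $t=0$ we have $|\psi|\sim t^b$ and $|y|^2\sim t^{1-b}$. Since $2-b=2\mu b$, it follows that $\psi^{-\nu}y\in Y$ for $\nu<\mu$, and that

$$\int_0^\pi\frac{\alpha^2|y|^2}{|\psi+\alpha|^2}\,dt\ge\frac14\int_{|\psi|\le\alpha}|y|^2dt\ge c\min\{1,\alpha\}^{2\mu}.$$

*The class $\mathcal S_\omega$.* Let $Y=\mathbb C\oplus\ell_2$. For $n\ge1$ put $\lambda_n=2^{-n}e^{i\omega/2}$ and $c_n=c_02^{-n\mu}$, where $c_0>0$ is small. Define the compact operator

$$B(t,w)=\Big(t,\ \big(\lambda_nw_n+c_n(1-\bar\lambda_n)t\big)_{n\ge1}\Big).$$

With $W=\sum2^{-n}|w_n|^2$, its quadratic form differs from $|t|^2+e^{i\omega/2}W$ by at most

$$2|t|\sum c_n|w_n|\le c_0\Big(\sum2^{n(1-2\mu)}\Big)^{1/2}(|t|^2+W).$$

The series converges because $\mu>1/2$. The number $|t|^2+e^{i\omega/2}W$ has argument in $[0,\omega/2]$ and modulus at least $\cos(\omega/2)(|t|^2+W)$. So $B\in\mathcal S_{3\omega/4}$ when $c_0$ is small.

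Take $y=(1,(c_ne^{-i\omega}))$. Then $By=(1,(c_n))$, and direct substitution shows that

$$(B+\alpha I)^{-1}By=\frac1{1+\alpha}\Big(1,\ \Big(c_n\frac{\alpha+\bar\lambda_n}{\alpha+\lambda_n}\Big)_{n\ge1}\Big).\tag{2.13}$$

The norm of this vector is $\|By\|/(1+\alpha)$.

Let $n\ge1$ be the least integer with $2^{-n}\le\alpha$. The coordinate $w_n$ of (2.13) has argument in $[-\omega/2,0]$, while that of $y$ has modulus $c_n$ and argument $-\omega$. Their distance is at least $c_n\sin(\omega/2)\ge c\min\{1,\alpha\}^\mu$.

The vector $y'=\big(1,(c_n(1-\bar\lambda_n)/(1-\lambda_n))\big)$ satisfies $By'=y'$. The difference $y-y'$ lies in the invariant subspace $0\oplus\ell_2$, where $B=\operatorname{diag}(\lambda_n)$, and its coordinates have modulus at most $2c_n$. Hence $y\in\mathcal R(B^\nu)$ for $\nu<\mu$. Dividing $y$ by $\|By\|$ completes the proof. ■

Call a function $r:(0,1]\to(0,\infty)$ *attainable on $\mathcal A$* if one discrepancy rule gives $\|x_\alpha^\tau-x_0\|=O(\eta^{r(\nu)})$ whenever $A\in\mathcal A$, $0<\nu\le1$ and $x_0-x_*\in\mathcal R(A^\nu)$. The constant may depend on $A$, $x_0$ and $\nu$.

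**Theorem 1.** *Let $0<\omega\le\pi/2$, let $\mathcal A$ be $\mathcal N_\omega$ or $\mathcal S_\omega$, and let $\nu_*$ be given by (1.6). A function $r$ is attainable on $\mathcal A$ if and only if there is $\theta\in[1/2,1/(1+\nu_*)]$ such that*

$$r(\nu)\le r_\theta(\nu):=\min\Big\{\frac\nu{1+\nu},\ \theta\max\{\nu,\nu_*\},\ 1-\theta\Big\},\quad0<\nu\le1.\tag{2.14}$$

*Proof. Necessity.* Fix $\nu,\nu'\in(0,1]$, and suppose first that $\max\{\nu,\nu_*\}<\mu<1$. Take $B$ and $y$ from Lemma 4, identify $X$ with $Y\oplus\mathbb C\oplus\mathbb C$, and put $A=B\oplus1\oplus0\in\mathcal A$. Consider the two problems with $u=(y,0,0)$ and $u=(0,1,0)$. In both take $h=\varepsilon=0$ and $f_\delta=f+(0,0,\delta)$.

By (2.12), both problems have

$$Q(\alpha)=(1+\alpha)^{-2}+\delta^2\alpha^{-2},\quad\alpha>0,$$

so the rule selects the same $\alpha$ for them. In the second problem $u\in\mathcal R(A^{\nu'})$ and the error is at least $\delta/\alpha$. Hence $\alpha\ge c\delta^{1-r(\nu')}$. In the first problem $u\in\mathcal R(A^\nu)$ and the error is at least $c\min\{1,\alpha\}^\mu$. Hence $\alpha^\mu\le C\delta^{r(\nu)}$. Letting $\delta\to0$ and then $\mu\downarrow\max\{\nu,\nu_*\}$, we obtain

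$$r(\nu)\le\max\{\nu,\nu_*\}\,(1-r(\nu')).\tag{2.15}$$

If $\max\{\nu,\nu_*\}=1$, then (2.15) follows from the second problem alone, with $B=I$, because its error is also at least $\alpha/(1+\alpha)$.

We also need the classical bound $r(\nu)\le\nu/(1+\nu)$. For $\nu=1$ it is contained in (2.15). For $\nu<\mu<1$, use the first problem with $B$ the multiplication by $t$ in $L_2(0,1)$ and $y=t^{\mu-1/2}$. Its error is at least $\max\{c\min\{1,\alpha\}^\mu,\delta/\alpha\}$, so $r(\nu)\le\mu(1-r(\nu))$. Now let $\mu\downarrow\nu$.

Put $\bar r=\sup r\le1/2$. If $\bar r\ge\nu_*/(1+\nu_*)$, then (2.14) holds with $\theta=1-\bar r$, by (2.15). Otherwise it holds with $\theta=1/(1+\nu_*)$, since then $\bar r<\theta\nu_*=1-\theta$.

*Sufficiency.* Define $V$ by (2.6) for $\mathcal N_\omega$ and by (2.11) for $\mathcal S_\omega$. As in Lepskii's method [9], we discount the part of the indicator that the errors can explain. Put

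$$L=\Big(\max\Big\{1,\ \sup_{\beta\ge\eta}\beta^{-2\nu_*}\big(V(\beta)-5\sigma^2\beta^{-2}\big)\Big\}\Big)^{1/2},$$

$$\alpha=\max\big\{(\sigma/L)^{1/(1+\nu_*)},\ \sigma^\theta L^{-1/\nu_*}\big\}.\tag{2.16}$$

The number $L$ is finite because $|V(\beta)|\le Q(\eta)$. Thus (2.16) is a discrepancy rule. It satisfies $\alpha\le\sigma^\theta$, and

$$V(\beta)\le5\sigma^2\beta^{-2}+L^2\beta^{2\nu_*},\quad\beta\ge\eta.\tag{2.17}$$

For $\mathcal A=\mathcal S_\omega$ and $\theta=2/3$ the rule is modified slightly in Case 3. Let $u\in\mathcal R(A^\nu)$.

*Case 1: $\nu\ge\nu_*$ for $\mathcal N_\omega$, or $\nu>1/2$ for $\mathcal S_\omega$.* Lemma 2, applied with the order $\nu_*$, or Lemma 3 gives $L\le C$. Hence $\alpha\sim\sigma^\theta$, and by (2.5) the error is $O(\sigma^{\theta\nu}+\sigma^{1-\theta})$.

*Case 2: $\nu<\nu_*$.* Put $a=\sigma^{1/(1+\nu)}$. By Lemmas 2 and 3,

$$V(\beta)-5\sigma^2\beta^{-2}\le C\beta^{2\nu}-\sigma^2\beta^{-2},$$

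and the right side is positive only for $\beta\ge ca$. Therefore $L\le Ca^{\nu-\nu_*}$, and (2.16) gives $\alpha\ge ca\ge\eta$. By (2.16) the number $L\alpha^{\nu_*}$ equals either $\sigma/\alpha$ or $\sigma^{\theta\nu_*}$, and $\sigma/\alpha\le Ca^\nu$. So it is enough to prove

$$\|x_\alpha^\tau-x_0\|\le C(a^\nu+L\alpha^{\nu_*}).\tag{2.18}$$

For $\mathcal S_\omega$, choose $n\ge0$ with $\beta=2^{-n}\alpha\in[ca,2ca)$. By (2.3), (2.5) and (2.17),

$$\|x_\alpha^\tau-x_0\|\le\|x_\beta^\tau-x_0\|+\sum_{j=1}^nV(2^{-j}\alpha)^{1/2}\le C\big(\beta^\nu+\sigma/\beta+L\alpha^{1/2}\big).$$

This proves (2.18), and it does so for every $\alpha\ge ca$.

For $\mathcal N_\omega$, put $\beta_j=2^ja$ and $M_j=M\{\beta_j/2<|\lambda|\le\beta_j\}$, $j\ge1$. The source condition gives $M\{|\lambda|\le a\}\le Ca^{2\nu}$ and $M_j\le C\beta_j^{2\nu}$. From (2.8) and (2.17) we also have

$$M_j\le C\big(L^2\beta_j^{2\nu_*}+a^{2\nu}2^{-j(1-\nu)}\big).$$

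Since $|\alpha/(\lambda+\alpha)|\le\min\{1,\alpha/|\lambda|\}$ on $\Sigma_\omega$, it follows that

$$\|P_\alpha u\|^2\le Ca^{2\nu}+C\sum_{j\ge1}\min\{1,\alpha^2\beta_j^{-2}\}\min\{L^2\beta_j^{2\nu_*},\beta_j^{2\nu}\}.$$

The terms with $\beta_j\le\alpha$ sum to at most $CL^2\alpha^{2\nu_*}$. If $\nu_*<1$, so do the remaining terms. If $\nu_*=1$, then $\theta=1/2$ and $L\alpha=\sigma/\alpha$, and a term with $\beta_j>\alpha$ equals

$$\min\big\{\sigma^2\alpha^{-2},\ \alpha^{2\nu}(\alpha/\beta_j)^{2-2\nu}\big\}\le a^{2\nu}(\alpha/\beta_j)^{(2-2\nu)/(1+\nu)}.$$

Here the minimum has been bounded by the geometric mean with weights $\nu/(1+\nu)$ and $1/(1+\nu)$. These terms sum to at most $Ca^{2\nu}$. Now (2.5) gives (2.18).

*Case 3: $\nu=1/2$ for $\mathcal S_\omega$.* Lemma 3 gives $L^2\le C\ln(1/\eta)$. If $\theta<2/3$, then $\sigma^{2/3}\le\alpha\le\sigma^\theta$, and by (2.5) the error is $O(\sigma^{\theta/2})$.

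If $\theta=2/3$, replace (2.16) by $\alpha=\sigma^{2/3}$ whenever $L\le\ln(1/\eta)$. For $\nu\ge1/2$ and small $\eta$ this replacement always occurs, and the error is $O(\sigma^{1/3})$. If it occurs for $\nu<1/2$, then $\alpha\ge a$, and (2.18) bounds the error by $C(a^\nu+\sigma^{1/3}\ln(1/\eta))=O(a^\nu)$.

Since $\sigma\sim\eta$, the error is $O(\eta^{r_\theta(\nu)})$ in every case. ■

**Corollary.** *Let $0<\nu_1\le1$. A discrepancy rule with the rate $O(\eta^{\nu/(1+\nu)})$ for all $0<\nu\le\nu_1$ exists on $\mathcal N_\omega$ if and only if $(1+2\nu_1)\omega\le\pi$, and on $\mathcal S_\omega$ if and only if $\nu_1\le1/2$.*

*Proof.* Both conditions say that $\nu_1\le\nu_*$. In that case take $\theta=1/(1+\nu_*)$. Conversely, such a rule attains the function equal to $\nu/(1+\nu)$ on $(0,\nu_1]$ and constant afterwards, because the ranges $\mathcal R(A^\nu)$ decrease. If $\nu_1>\nu_*$, then (2.14) at $\nu_*$ and at $\nu_1$ gives $1/(1+\nu_*)\le\theta\le1/(1+\nu_1)$, which is impossible. ■

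**Remark 1.** For $x_0\ne x_*$, the principle (1.4) with $p/(1+q)=\theta$ has the exponents $\min\{\theta\nu,1-\theta\}$, by (2.5). For $\theta$ as in Theorem 1, these equal $r_\theta(\nu)$ when $\nu\ge\nu_*$ and are strictly smaller when $\nu<\nu_*$. So (1.4) can be improved without loss below $\nu_*$, while on $[\nu_*,1]$ no discrepancy rule dominates it.

**Remark 2.** The proof of necessity perturbs only $f$, and it remains valid for rules that also know $A$. All operators in it have numerical range in a sector $\Sigma_{\omega'}$ with $\omega'<\pi/2$. They satisfy (1.5), by the standard inequality

$$|(Ax,y)|\le(1+\tan\omega')\langle Ax,x\rangle^{1/2}\langle Ay,y\rangle^{1/2}.$$

Theorem 1 is therefore unchanged if only inverse-strongly monotone operators are admitted.

## 3. EXAMPLE

We now return to mixed variational inequalities under (i) and (ii). Let $X=\ell_2\oplus\mathbb R\oplus\mathbb R$ be a real Hilbert space and $x_*=0$. Let $S$ be the shift $Se_n=e_{n+1}$, $n\ge1$, on the standard basis of $\ell_2$. Put

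$$A(y,v,t)=(y-Sy,v,0),\qquad\varphi(y,v,t)=\max\{-t,0\},$$

and consider (1.1) with the two right-hand sides

$$f^1=\big((e_1-e_3)/\sqrt2,\,0,\,0\big),\qquad f^2=(0,1,0).\tag{3.1}$$

Since $S$ is an isometry, $\langle y-Sy,y\rangle=\frac12\|y-Sy\|^2$. As $A$ is linear, condition (i) holds with $m_A=1/2$. The solutions of least norm are $x_0^1=(y_0,0,0)$, where $y_0=(e_1+e_2)/\sqrt2$, and $x_0^2=(0,1,0)$. Condition (ii) holds with $z=((2e_1+e_2)/\sqrt2,0,0)$ and $z=(0,1,0)$ respectively.

Put $b=1/(1+\alpha)$. For exact data the regularized solutions are $x_\alpha^2=(0,b,0)$ and $x_\alpha^1=(y_\alpha,0,0)$, where

$$\sqrt2\,y_\alpha=be_1+b^2e_2-(1-b^2)\sum_{n\ge3}b^{n-2}e_n.$$

We have $2\|y_\alpha\|^2=b^2+b^4+b^2(1-b^2)=2b^2$ and $2\langle y_\alpha,y_0\rangle=b+b^2$. Hence

$$\|x_\alpha^1\|=\|x_\alpha^2\|=\frac1{1+\alpha},\qquad\|x_\alpha^1-x_0^1\|^2=\|x_\alpha^2-x_0^2\|=\frac\alpha{1+\alpha}.\tag{3.2}$$

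The two problems thus have the same discrepancy, while one error is the square root of the other.

**Theorem 2.** *Put $k=s-1$ if only $\varepsilon=0$ is allowed, and $k=s$ otherwise.*

*(a) In the Banach space setting of Section 1, let (i) and (ii) hold, let $x_0\ne x_*$, and let $\alpha$ be chosen by (1.4) with $\theta=p/(1+q)$. Then*

$$\|x_\alpha^\tau-x_0\|=O\big(\eta^{\min\{\theta/s,\,(1-\theta)/k\}}\big).$$

*(b) Let $s=2$. If a discrepancy rule has the rates $O(\eta^{r_1})$ and $O(\eta^{r_2})$, $r_1,r_2>0$, on the two problems (3.1), then for some $\theta\in(0,1)$*

$$r_1\le\min\{\theta/2,(1-\theta)/k\},\qquad r_2\le\min\{\theta,(1-\theta)/k\}.\tag{3.3}$$

*The principle (1.4) with $p/(1+q)=\theta$ attains both bounds.*

Part (a) adapts the argument of Plato and Hofmann [13], who obtain the exponent $1/3$ for variational inequalities in Hilbert space with perturbed right-hand side. For equations in Banach spaces under variational source conditions, the exponent $1/(2s-1)$ appears in [4]. The optimality of rates under adjoint source conditions for linear equations is studied in [14]. The new assertion is (b).

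*Proof.* (a) Since $\alpha\sim\eta^\theta$, the elements $x_\alpha^\tau$ are bounded. Put $\Delta=\|x_\alpha^\tau-x_0\|$ and $D=\|A(x_\alpha^\tau)-A(x_0)\|$. Add (1.1) with $x=x_\alpha^\tau$ to (1.3) with $x=x_0$. By (1.2), (i) and (ii),

$$m_AD^2+\alpha m_s\Delta^s\le\alpha(1+\tilde\tau)\|z\|D+C(h+\delta)\Delta+C\varepsilon.$$

The first term on the right is at most $m_AD^2+C\alpha^2$. Hence

$$\Delta\le C\big(\alpha^{1/s}+((h+\delta)/\alpha)^{1/(s-1)}+(\varepsilon/\alpha)^{1/s}\big),$$

which proves (a).

(b) Put $\bar r=\max\{r_1,r_2\}$, fix $0<r<\min\{\bar r,1\}$, and let $T=\eta^r$. We perturb both problems in the same way. For $k=1$, add $(0,0,\delta)$ to the right-hand side, with $\delta=\eta$. For $k=2$, take $\varepsilon=\eta$ and

$$\varphi_\varepsilon(y,v,t)=\max\{-t,\ 0,\ \varepsilon(1-t/T)\}.$$

Since $T\ge\varepsilon$, this convex functional is $1$-Lipschitz and $0\le\varphi_\varepsilon-\varphi\le\varepsilon$.

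Only the last coordinate of the regularized solution changes. It becomes $\delta/\alpha$ for $k=1$ and $\min\{T,\varepsilon/(\alpha T)\}$ for $k=2$. In either case it is at least $T$ when $\alpha\le\eta T^{-k}$.

By (3.2) the two discrepancy functions still coincide, so the rule selects the same $\alpha$. One of the two errors is $O(\eta^{\bar r})=o(T)$, which forces $\alpha>\eta^{1-kr}$. Now (3.2) gives $2r_1\le1-kr$ and $r_2\le1-kr$. Letting $r\uparrow\min\{\bar r,1\}$, we find that $k\bar r<1$ and that (3.3) holds with $\theta=1-k\bar r$.

The first bound in (3.3) is attained by (a). For the second, add the inequalities (1.3) for exact and for perturbed data, each tested with the solution of the other. This gives

$$\alpha\|x_\alpha^\tau-x_\alpha\|^2\le C(h+\delta)\|x_\alpha^\tau-x_\alpha\|+C\varepsilon.$$

By (3.2), the error in the second problem is then $O(\alpha+(\eta/\alpha)^{1/k})$, where $\alpha\sim\eta^\theta$. ■

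Thus, in Hilbert space, the best exponent that a discrepancy rule can guarantee under (i) and (ii) is $1/(2+k)$. This is $1/4$ in general and $1/3$ for $\varepsilon=0$, and it is attained by (1.4) with $\theta=2/(2+k)$. By (3.3), a rule with this guarantee has no better exponent on the second problem, although $1/(1+k)$ is possible there.
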